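# A CLASSIFICATION OF QUASI-VARIATIONAL INEQUALITIES WITH LOCALLY VARIABLE RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-variational inequalities with linear constraints whose right-hand sides depend on the solution, each only through the variables of its own constraint. For separable strongly monotone operators, and under a uniform Slater condition, we classify all finite families of constraint patterns, allowing both inequality directions and simple bounds. For constraints of the form $\pm y_i\pm y_j$, the solution is unique and the merit function of the semismooth Newton method has no spurious stationary points, whatever the size of the problem, provided that the right-hand sides vary more slowly than the left-hand sides. For every other family, both properties can fail under arbitrarily slow variation. For the first family, and for two-variable constraints with coefficients of opposite sign, approximate KKT points can be computed in time polynomial in the dimensions, the magnitude of the data and the reciprocal accuracy. For all remaining families this task is PPAD-hard at constant accuracy, however slow the variation.

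**Key Words:** Quasi-variational inequality; Variable right-hand side; Semismooth method; Global convergence; PPAD-hardness.

## 1 Introduction

This paper deals with the *quasi-variational inequality* (QVI) that asks for a point $x^*\in K(x^*)$ with

$$F(x^*)^T(y-x^*)\ge 0\quad\forall y\in K(x^*), \tag{1}$$

in the case of linear constraints with variable right-hand side,

$$K(x):=\{y\in\mathbb R^n\mid Ey\le c(x)\}. \tag{2}$$

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is $C^1$, $c:\mathbb R^n\to\mathbb R^m$ is $C^2$, and $E\in\mathbb R^{m\times n}$ has no zero row. Problems of this kind arise, for example, from models of sandpiles and superconductors, where the admissible slope depends on the unknown [4, 5, 18].

Since the work of Chan and Pang [7], convergence proofs for QVIs have mostly required the feasible set to move slowly; see [16, 22] for fixed point methods and [1] for a recent Newton method. Facchinei, Kanzow and Sagratella [12] reduced global convergence to the nonsingularity of certain matrices, and weaker conditions were later given in [10]. Facchinei, Kanzow, Karl and Sagratella [11] carried this program over to the semismooth Newton method. For the class (2), their Corollary 3.5 gives fast local convergence if $JF(x^*)$ is positive definite and

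$$\|Jc(x^*)_{\mathcal A\bullet}\|<\frac{\mu^s_m\big([E\,JF(x^*)^{-1}E^T]_{\mathcal{AA}}\big)}{\|JF(x^*)^{-1}\|\,\|E_{\mathcal A\bullet}\|}. \tag{3}$$

Here $\mathcal A$ is the active set and $\mu_m^s$ is the least eigenvalue of the symmetric part.

The bound (3) deteriorates with the size of the problem. If $JF=I$ and the active constraints bound the differences $y_{i+1}-y_i$ along a path with $n$ nodes, its right-hand side is smaller than $\pi^2/n^2$. It is therefore natural to ask for which constraints the admissible speed of $c$ is independent of the size, and what happens for the others. We answer both questions for local right-hand sides and separable operators.

We call $c$ *local with speed $\varepsilon$* if

$$\Big|\frac{\partial c_e}{\partial x_i}(x)\Big|\le\varepsilon\,|E_{ei}|\qquad\text{for all }e,\ i,\ x. \tag{4}$$

A *pattern* is a rational vector without zero entries. Given a finite set $\Gamma$ of patterns, we say that $E$ is *built from* $\Gamma$ if, in each row, the nonzero entries in some order form a nonzero multiple of a member of $\Gamma$, or there is only one such entry. Thus both inequality directions and simple bounds are always allowed. We distinguish three types of sets $\Gamma$.

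- **Type I.** Every pattern has one entry, or two entries of equal absolute value. Examples are $y_i-y_j$ and $y_i+y_j$.
- **Type II.** $\Gamma$ is not of type I, and every pattern has one entry, or two entries of opposite sign. An example is $y_i-2y_j$.
- **Type III.** All other sets. Examples are $y_i+2y_j$, second differences, and the four-term stencil of a discrete curl.

For separable strongly monotone $F$, under a uniform Slater condition, the type decides the following questions for every speed $0<\varepsilon<1$ (Theorem 2.5).

| Type | Solution always unique | Merit function always free of spurious stationary points | Finding approximate KKT points |
|---|---|---|---|
| I | yes | yes | polynomial |
| II | no | no | polynomial |
| III | no | no | PPAD-hard |

Here "polynomial" refers to the dimensions, the magnitude of the data and the reciprocal accuracy.

For type I we obtain global convergence of the algorithm of [11] from any feasible point, after a scaling of $F$. The rate is superlinear if the active constraints are linearly independent. These results also cover nonseparable operators whose Jacobian is uniformly diagonally dominant by columns. We further show that type I becomes PPAD-hard if one drops locality, or if one replaces diagonal dominance by positive definiteness.

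Several ingredients come from other fields. Testing with a sign vector is the standard device behind $\ell_1$-contraction. For difference constraints, our uniqueness statement is close to Rheinboldt's theory of M-functions [17] and to the equilibrium flows of Galichon, Samuelson and Vernet [14]. Sign conditions for the nonsingularity of related matrix products appear in reaction network theory [3]. Classification by constraint patterns follows Schaefer [19], and our reductions start from the Pure-Circuit problem [8]. PPAD-hardness of general QVIs is known [6, 15], and the role of the geometry of a fixed feasible set is studied in [2]. To our knowledge, none of these works classifies the constraints of a QVI.

Section 2 recalls the semismooth Newton method and states the classification. Section 3 treats nonsingularity and uniqueness, Section 4 treats complexity, and Section 5 discusses the scope of the results.

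*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. $E_e$ is row $e$ of $E$, and $E_{J\bullet}$ consists of the rows indexed by $J$. The sign function acts componentwise, with $\operatorname{sgn}0=0$. $JF$ is the Jacobian, and $\partial H$ is Clarke's generalized Jacobian.

## 2 The semismooth Newton method

Put $h(x):=Ex-c(x)$. Since the constraints are linear in $y$, a point $x$ solves the QVI if and only if some $\lambda$ satisfies the KKT conditions

$$F(x)+E^T\lambda=0,\qquad \lambda\ge0,\quad h(x)\le0,\quad\lambda^Th(x)=0.$$

Let $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer-Burmeister function [13], and let $\Phi$ apply it componentwise. By [21],

$$\tfrac12|\min\{a,b\}|\le|\varphi(a,b)|\le4|\min\{a,b\}|. \tag{5}$$

For $z=(x,\lambda,w)$ define

$$H(z):=\begin{pmatrix}F(x)+E^T\lambda\\ h(x)+w\\ \Phi(\lambda,w)\end{pmatrix},\qquad \Psi(z):=\tfrac12\|H(z)\|^2,$$

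$$V(x;a,b):=\begin{pmatrix}JF(x)&E^T&0\\ Jh(x)&0&I\\ 0&\operatorname{diag}(a)&\operatorname{diag}(b)\end{pmatrix}.$$

The zeros of $H$ correspond to the KKT points. The next three items are taken from [11, Section 2 and Proposition 3.1]; see also [9].

**Proposition 2.1** *(a) Each element of $\partial H(z)$ equals $V(x;a,b)$ with $(a_e,b_e)\in\partial\varphi(\lambda_e,w_e)$. In particular $a,b\le0$ and $a+b<0$, and $a_e=-1$ whenever $\lambda_e=0<w_e$.*

*(b) $\Psi$ is $C^1$, and $\nabla\Psi(z)=V(x;a,b)^TH(z)$ for suitable vectors $a,b<0$.*

**Algorithm 2.2** Fix $\rho_0>0$, $p>2$ and a starting point $z^0$. For $k=0,1,\dots$:

`(S.1)` Stop if $\nabla\Psi(z^k)=0$.

`(S.2)` Pick $V_k\in\partial H(z^k)$ and solve $V_kd=-H(z^k)$. If there is no solution, or if $\nabla\Psi(z^k)^Td>-\rho_0\|d\|^p$, use $d=-\nabla\Psi(z^k)$ instead.

`(S.3)` Set $z^{k+1}=z^k+t_kd$, where $t_k$ is found by Armijo backtracking on $\Psi$ from the unit step, with a decrease constant in $(0,\frac12)$.

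If the algorithm stops, we regard the sequence as constant from then on.

**Theorem 2.3** *Each accumulation point of $\{z^k\}$ is stationary for $\Psi$. If all elements of $\partial H$ are nonsingular at such a point, the whole sequence converges to it superlinearly. The rate is quadratic if $JF$ and the second derivatives of $c$ are locally Lipschitz.*

We use the following uniform Slater condition.

**(S)** *There are $\sigma,R>0$ such that, for every $x$, some $y$ with $\|y\|_\infty\le R$ satisfies $Ey\le c(x)-\sigma\mathbf 1$.*

**Lemma 2.4** *Under (S), there is a point $\hat x$ with $h(\hat x)\le-\sigma\mathbf 1$. If $F$ is also strongly monotone, the QVI has a solution.*

**Proof.** By Hoffman's lemma, $K$ is continuous in the Hausdorff metric. For strongly monotone $F$, the solution of the variational inequality on $K(x)$ is therefore continuous in $x$. It is bounded because $K(x)$ meets a fixed ball. Brouwer's theorem gives a solution of the QVI. The same argument for $F(x)=x$ and the right-hand side $c-\sigma\mathbf 1$ gives $\hat x$. □

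Let $\mathcal Q(\Gamma,\varepsilon)$ be the class of QVIs such that

- $E$ is built from $\Gamma$, $c$ is local with speed $\varepsilon$, and (S) holds;
- $F_i(x)=f_i(x_i)$, with $\mu\le f_i'\le\bar\mu$ for some $\bar\mu\ge\mu>0$.

We call $(x,\lambda)$ a *$\delta$-KKT point* if it passes the termination test of [11], that is,

$$\|F(x)+E^T\lambda\|_\infty\le\delta,\qquad\|\Phi(\lambda,-h(x))\|_\infty\le\delta .$$

In complexity statements, $E$ is rational, and $F$ and $c$ can be evaluated exactly at rational points in polynomial time. There we enlarge $R$ to an integer that also bounds $1/\sigma$, $1/\mu$, $\bar\mu$, $\|F(0)\|_\infty$ and all $|E_{ei}|$.

**Theorem 2.5** *Let $\Gamma$ be a finite set of patterns and let $0<\varepsilon<1$.*

*(a) If $\Gamma$ is of type I, each problem in $\mathcal Q(\Gamma,\varepsilon)$ has exactly one solution, and each stationary point of $\Psi$ is a zero of $H$.*

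*(b) If $\Gamma$ is of type II or III, the class contains a problem with a continuum of solutions. It also contains a problem for which $\Psi$ has a local minimizer whose $x$-part is not a solution.*

*(c) If $\Gamma$ is of type I or II, a $\delta$-KKT point can be computed in time polynomial in the input length, $R$ and $1/\delta$.*

*(d) If $\Gamma$ is of type III, there are constants $\delta>0$ and $R$ for which computing a $\delta$-KKT point is PPAD-hard, even for $F(x)=x$.*

The four parts follow from Theorems 3.3, 3.5, 4.1 and 4.3, respectively.

## 3 Nonsingularity and Uniqueness

### 3.1 Constraints of Type I

In this subsection we assume the following.

**(A1)** Each row of $E$ has one nonzero entry, or two of equal absolute value.

**(A2)** $\operatorname{sgn}\big(\partial h_e(x)/\partial x_i\big)=\operatorname{sgn}E_{ei}$ for all $e,i,x$.

**(A3)** For some $\mu>0$ and all $x$, the matrix $A=JF(x)$ satisfies $A_{jj}-\sum_{i\ne j}|A_{ij}|\ge\mu$ for all $j$.

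These assumptions hold in $\mathcal Q(\Gamma,\varepsilon)$ if $\Gamma$ is of type I and $\varepsilon<1$. They are more general: (A2) restricts the derivatives of $c$ from one side only, and (A3) does not imply monotonicity. Both (A2) and (A3) are preserved when Jacobians are averaged along a segment. The next lemma therefore applies to differences of function values as well.

**Lemma 3.1** *Let $d\in\mathbb R^n$ and $s=\operatorname{sgn}d$.*

*(a) If $A$ is as in (A3), then $s^TAd\ge\mu\|d\|_1$.*

*(b) If $\operatorname{sgn}p=\operatorname{sgn}E_e^T$ and $E_es\ne0$, then $p^Td$ is nonzero and has the sign of $E_es$.*

**Proof.** Column $j$ contributes at least $(A_{jj}-\sum_{i\ne j}|A_{ij}|)|d_j|$ to $s^TAd$, which gives (a).

For (b), we may assume $E_es>0$. At most two terms $E_{ei}s_i$ are nonzero, and these have equal absolute value. Hence no term is negative and some term is positive. Each $p_id_i$ has the sign of $E_{ei}s_i$, so $p^Td>0$. □

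This determines exactly when the Newton matrices are singular.

**Theorem 3.2** *Assume (A1)–(A3), and let $a,b\le0$ with $a+b<0$. For every $x$, the matrix $V(x;a,b)$ is nonsingular if and only if the rows $E_e$ with $a_e=0$ are linearly independent.*

**Proof.** Let $(d,\xi,\omega)$ lie in the kernel, and put $s=\operatorname{sgn}d$. Then

$$JF(x)d+E^T\xi=0,\qquad\omega=-Jh(x)d,\qquad a_e\xi_e=b_e\nabla h_e(x)^Td .$$

Suppose $E_es>0$. Then $\nabla h_e(x)^Td>0$ by Lemma 3.1(b). The last equation excludes $a_e=0$, and so it gives $\xi_e\ge0$. In the same way, $E_es<0$ gives $\xi_e\le0$. Thus $\xi^TEs\ge0$, and

$$0=s^TJF(x)d+\xi^TEs\ge\mu\|d\|_1 .$$

Hence the kernel consists exactly of the vectors $(0,\xi,0)$ with $E^T\xi=0$ and $a_e\xi_e=0$ for all $e$. □

**Theorem 3.3** *Assume (A1)–(A3) and (S).*

*(a) Each stationary point of $\Psi$ is a zero of $H$.*

*(b) The QVI has exactly one solution $x^*$. Replacing $F$ by $F-q$ moves it by at most $\|q\|_1/\mu$ in the $\ell_1$-norm.*

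*(c) If $\|H(z^0)\|<\sigma/3$, the iterates of Algorithm 2.2 are bounded, $H(z^k)\to0$ and $x^k\to x^*$.*

*(d) If, in addition, the rows active at $x^*$ are linearly independent, then $\{z^k\}$ converges superlinearly. The rate is quadratic under the Lipschitz assumptions of Theorem 2.3.*

*(e) For almost every $v\ge0$, the active rows at the solution of the QVI with right-hand side $c+v$ are linearly independent.*

**Proof.** Part (a) follows from Proposition 2.1(b) and Theorem 3.2.

We next show that $\{z\mid\|H(z)\|\le r\}$ is compact for $r<\sigma/3$. Let $z$ belong to this set, and put $P:=\{e\mid\lambda_e>2r\}$. By (5),

$$|\lambda_e|\le2r\quad(e\notin P),\qquad h_e(x)\ge-3r>-\sigma\quad(e\in P).$$

Take $\hat x$ from Lemma 2.4 and put $s=\operatorname{sgn}(x-\hat x)$. For $e\in P$ we have $h_e(x)>h_e(\hat x)$, so $E_es\ge0$ by Lemma 3.1(b). Therefore

$$\sqrt n\,r\ge s^T\big(F(x)+E^T\lambda\big)\ge\mu\|x-\hat x\|_1-\|F(\hat x)\|_1-2r\sum_{e,i}|E_{ei}| .$$

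This bounds $x$, and hence also $w$. Now let $y$ be the point that (S) assigns to $x$. Then $E_e(x-y)\ge\sigma-3r>0$ for $e\in P$. The quantity $(x-y)^T(F(x)+E^T\lambda)$ is bounded, and so are $(x-y)^TF(x)$ and the terms with $e\notin P$. It follows that $\sum_{e\in P}\lambda_e$ is bounded, which proves compactness.

(b) Multiplying $F$ by a positive number preserves the solutions and the assumptions. For existence we may thus suppose $\|F(\hat x)\|<\sigma/3$. Since $H(\hat x,0,-h(\hat x))=(F(\hat x),0,0)$, the function $\Psi$ has a nonempty compact level set. Its minimizer is a zero of $H$ by (a).

Now let $(x,\lambda)$ and $(x',\lambda')$ be KKT points for $F$ and $F-q$, and put $s=\operatorname{sgn}(x-x')$. If $E_es>0$, then $h_e(x')<h_e(x)\le0$, so $\lambda'_e=0$. Likewise $E_es<0$ gives $\lambda_e=0$. Thus $(\lambda-\lambda')^TEs\ge0$. Multiplying

$$F(x)-F(x')+E^T(\lambda-\lambda')=-q$$

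by $s^T$ yields $\mu\|x-x'\|_1\le\|q\|_1$.

(c) The iterates stay in a compact level set. By Theorem 2.3 and (a), all accumulation points are zeros of $H$. By (b), their $x$-part is $x^*$.

(d) At a zero of $H$, Proposition 2.1(a) shows that $a_e=0$ is possible only for active rows. Now apply Theorems 3.2 and 2.3.

(e) Suppose that the active rows at the solution $x$ for $c+v$ are dependent. By Carathéodory's theorem, some multiplier is supported on an independent set $J$ of active rows. There is then an active row $e\notin J$. The point $x$ satisfies

$$F(x)\in\operatorname{range}E_{J\bullet}^T,\qquad h_J(x)=v_J .$$

If $x'$ satisfies the same two conditions and $s=\operatorname{sgn}(x-x')$, Lemma 3.1(b) gives $E_{J\bullet}s=0$. Then $s^T(F(x)-F(x'))=0$, and so $x=x'$. Hence $v_e=h_e(x)$ is determined by $v_J$.

For fixed $(J,e)$, the vectors $v$ for which some $x$ satisfies these two conditions and $h_e(x)=v_e$ form the projection of a closed set. This projection is measurable, and it meets each line parallel to the $e$-th axis at most once. It is a null set by Fubini's theorem, and there are finitely many pairs $(J,e)$. □

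The requirement in (c) is easy to meet from any point $x^0\in K(x^0)$: take $z^0=(x^0,0,-h(x^0))$ and scale $F$ so that $\|F(x^0)\|<\sigma/3$. If $Ev<0$ has a solution, then (S) holds for every $\sigma$, and every starting point qualifies.

As an example, consider an implicit time step for a graph version of the models in [4, 5]:

$$F(x)=\frac{x-x^{\rm old}}{\Delta t}+Ax-f,\qquad y_i-y_j\le\ell_{ij}\,G_{ij}(x_i)\quad\text{for each arc }(i,j).$$

Here $A$ is a graph Laplacian or zero, $\ell_{ij}>0$ is the length of the arc, and the $C^2$ functions $G_{ij}$ have a positive lower bound. Theorem 3.3 applies as soon as $\ell_{ij}G_{ij}'<1$. This covers every nonincreasing slope law on every graph, and every Lipschitz law once the arcs are short enough.

The restriction $\varepsilon<1$ in Theorem 2.5(a) is sharp. Take $F(x)=x-1$ and the single constraint $y\le c(x)$, where $c$ is bounded, $0\le c'\le1$, and $c(x)=x$ on $[-1,1]$. Every point of $[-1,1]$ is then a solution.

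### 3.2 Constraints of Types II and III

In the KKT system, displacements propagate through $Jh$, whereas multipliers propagate through $E$. Outside type I, this difference can be used to transmit a displacement with almost no reaction on its source.

Fix an integer $B\ge1$. Let $\chi$ be the odd $C^2$ function with $\chi(t)=t$ on $[0,B]$, with $\chi'(B+t)=1-3t^2+2t^3$ for $0\le t\le1$, and constant on $[B+1,\infty)$. Then $0\le\chi'\le1$ and $|\chi|\le B+1$. For each $t$ we can write $\chi(t)=\vartheta t$ with $\vartheta\in[0,1]$, and we take $\vartheta=1$ if $|t|\le B$.

A *chain* is a triangular system in $y_0,\dots,y_N$ with rational coefficients,

$$y_k-\sum_{l<k}\kappa_{kl}y_l=\tau_k\,\chi(x_{l(k)}),\qquad l(k)<k,\quad k=1,\dots,N. \tag{6}$$

It is *admissible* if its matrix is built from $\Gamma$ and $|\tau_k|\le\varepsilon|\kappa_{k,l(k)}|$ for all $k$. In that case (4) holds. For $\vartheta\in[0,1]^N$, define $\beta=\beta(\vartheta)\in\mathbb R^{N+1}$ by

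$$\beta_0=1,\qquad\beta_k=\sum_{l<k}\kappa_{kl}\beta_l+\vartheta_k\tau_k\beta_{l(k)} .$$

The vector $\alpha:=\beta(0)$ spans the kernel of the matrix in (6). None of these vectors depends on $B$.

**Lemma 3.4** *Let $\Gamma$ be of type II or III, let $\varepsilon,\eta>0$, and let $G>0$ be rational. There are an admissible chain and a number $M\ge1$ such that, for all $\vartheta\in[0,1]^N$,*

$$0\le\beta_N(\vartheta)\le\beta_N(\mathbf 1)=G,\qquad1\le\alpha^T\beta(\vartheta)\le M,\qquad M|\alpha_N|\le\eta. \tag{7}$$

**Proof.** We may assume that $\varepsilon$ is rational. Begin the chain with as many equations $y_k=0$ as the longest pattern has entries. These *zero variables* have $\alpha_k=\beta_k=0$. They fill the unused positions of patterns, and we do not display them.

Two entries $a,a'$ of a pattern give a *link* $y_k=\kappa y_l+\tau\chi(x_l)$ with gain $\kappa=-a/a'$ and any $|\tau|\le\varepsilon|\kappa|$. Exchanging the two entries gives the gain $1/\kappa$. Links have $\tau=0$ unless stated otherwise.

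A *booster* is a link with gain $\kappa$ and $\tau=\varepsilon'\kappa$, where $0\le\varepsilon'\le\varepsilon$, followed by a link with gain $1/\kappa$. It leaves $\alpha$ unchanged and multiplies $\beta$ by $1+\vartheta_k\varepsilon'$. At $\vartheta=\mathbf 1$, any rational factor $g\ge1$ is thus produced by $O(1+\log g)$ boosters.

*Case 1: some pattern has two entries of different absolute value.* Then a gain with $|\kappa|<1$ is available. Starting from $y_0$, use $2L$ links with this gain, where $\kappa^{2L}\le G$. Follow them by boosters based on the same $\kappa$, with total factor $G\kappa^{-2L}$.

The chain has length $O(L)$, and $0\le\alpha_k\beta_k(\vartheta)\le\max\{1,G\}$ for all $k$. Hence $1\le\alpha^T\beta(\vartheta)\le M$ with $M=O(L)$. Since $\alpha_N=\kappa^{2L}$, (7) holds for large $L$.

*Case 2: within each pattern all entries have equal absolute value.* Since $\Gamma$ is not of type I, some pattern has at least three entries. Two of them have the same sign, so the gain $-1$ is available.

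Apply one booster with $\varepsilon'=\min\{\varepsilon,G\}$ to $y_0$, and call its output $y'$. Three entries of the pattern give an equation $y''=\pm y'\pm\tilde y$. For $\tilde y$ we take either $y_0$ or a copy of $-y_0$, chosen so that $y''=\pm(y'-y_0)$. After one more link if the sign is negative, we have a variable with $\alpha$-value $0$ and $\beta$-value $\vartheta_k\varepsilon'$, where $k$ is the index of the moving link.

Finish with boosters of total factor $G/\varepsilon'$. All products $\alpha_k\beta_k(\vartheta)$ are nonnegative and $\alpha_N=0$, so (7) holds. □

**Theorem 3.5** *Let $\Gamma$ be of type II or III, and let $\varepsilon>0$. Then $\mathcal Q(\Gamma,\varepsilon)$ contains two problems with $JF=I$ and invertible $E$ such that:*

*(a) the first has a segment of strictly complementary solutions, along which the Jacobian of $H$ is singular;*

*(b) for the second, $\Psi$ has a local minimizer whose $x$-part is not a solution.*

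**Proof.** Take the chain of Lemma 3.4 with $G=1$ and $\eta=\frac12$. Close it with two links,

$$y_{N+1}-\kappa y_N=0,\qquad y_0-\kappa^{-1}y_{N+1}=0,$$

and replace each equality sign by $\le$. This defines a system $Ey\le c(x)$ with square $E$ and bounded $c$.

If $Ey=0$, then $y_0=\alpha_Ny_0$, and so $y=0$. Thus $E$ is invertible, and (S) holds with $y=E^{-1}(c(x)-\mathbf 1)$. Put $F(x):=x-E^T\mathbf 1$. The only possible multiplier at $x$ is $\mathbf 1-E^{-T}x$, which is positive for small $x$. Hence a small $x$ is a solution if and only if $h(x)=0$.

(a) For small $x$, all equations of $h(x)=0$ but the last say that $x=x_0\,(\beta(\mathbf 1),\kappa)$. The last one then holds because $\beta_N(\mathbf 1)=1$. We obtain a segment of zeros of $H$. Since $\lambda>0$ there, $H$ is differentiable, and the direction of the segment lies in the kernel of its Jacobian.

(b) Replace the last right-hand side by $\tau(\chi(x_0)^2+\omega)$, where $0<\tau\le\varepsilon/(2B+2)$. Conditions (4) and (S) remain valid. A small solution must now satisfy $x_0^2+\omega=0$.

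Let $U$ be a small closed ball around $z^*=(0,\mathbf 1,0)$. For $\omega=0$, the function $\Psi$ vanishes at $z^*$ and is positive on the boundary of $U$. By continuity, its minimum over $U$ is attained in the interior for small $\omega>0$. For such $\omega$, no point of $U$ has a solution as its $x$-part. □

In particular, outside type I the bound (3) cannot be replaced by any positive speed limit that depends only on the patterns.

## 4 Complexity Results

### 4.1 An Approximation Scheme for Types I and II

One iteration serves both types. It is a contraction for type I, and it is order preserving, as in Tarski's theorem [20], for type II.

**Theorem 4.1** *Let $\Gamma$ be of type I or II, and let $\varepsilon<1$ and $0<\delta\le1$. For each problem in $\mathcal Q(\Gamma,\varepsilon)$, a $\delta$-KKT point can be computed in time polynomial in the input length, $R$ and $1/\delta$.*

**Proof.** We may assume that $1/\delta$ is an integer. Set

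$$C:=1+2nR^2,\quad D:=R+RC+1,\quad\rho:=\frac{4R^2C^2}{\delta},\quad t:=\frac1{R+2\rho mR^2}.$$

Define $\lambda(x):=\rho\max\{0,h(x)\}$ and $T(x):=F(x)+E^T\lambda(x)$. Let $\Pi(x)$ be the projection of $x-tT(x)$ onto the box $[-D,D]^n$.

For any $x,x'$ we have $T(x)-T(x')=A(x-x')$, where

$$A=A_0+\rho\sum_e\vartheta_eE_e^Tp_e^T .$$

Here $A_0$ is diagonal with entries in $[1/R,R]$, each $\vartheta_e$ lies in $[0,1]$, and $p_e$ is an average of $\nabla h_e$. Thus $p_e$ has the signs of $E_e^T$, and its entries are bounded by $2R$.

It follows that the entries of $I-tA$ lie in $[-1,1]$, and that its diagonal is nonnegative. Moreover:

- For type II, $A$ has no positive off-diagonal entry. Hence $I-tA\ge0$, and $\Pi$ is order preserving.
- For type I, $A$ satisfies (A3) with $\mu=1/R$. Hence $\Pi$ is an $\ell_1$-contraction with factor $1-t/R$.

Put $\zeta:=t\delta/n$ and $\xi:=1/\lceil4nR/(t\zeta)\rceil$. Start from $x^0=-D\mathbf 1$, and let $x^{k+1}$ be $\Pi(x^k)$ rounded down to the grid $\xi\mathbb Z^n$.

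For type II, this sequence is nondecreasing. It becomes constant within $2nD/\xi$ steps, and then $\|\Pi(x^k)-x^k\|_1\le n\xi\le\zeta$. For type I, let $\bar x$ be the fixed point of $\Pi$. Then

$$\|\Pi(x^k)-x^k\|_1\le2\|x^k-\bar x\|_1\le4nD(1-t/R)^k+2n\xi R/t ,$$

and the last term is at most $\zeta/2$. In both cases, polynomially many steps give a point $x$ such that $x^+:=\Pi(x)$ satisfies $\|x^+-x\|_1\le\zeta$.

By the definition of the projection, some normal vector $\nu$ to the box at $x^+$ satisfies

$$T(x^+)+\nu=t^{-1}(I-tA)(x-x^+).$$

Hence $\|T(x^+)+\nu\|\le\delta$.

Let $y$ be the point that (S) assigns to $x^+$, and put $d=x^+-y$ and $\lambda=\lambda(x^+)$. We have $\nu^Td\ge0$, $\lambda^TEd\ge\|\lambda\|_1/R$ and $\|F(y)\|\le C-1$. Multiplying $T(x^+)+\nu$ by $d^T$ and using strong monotonicity, we get

$$\big(\|d\|^2+\|\lambda\|_1\big)/R\le C\|d\| .$$

Therefore $\|d\|\le RC$ and $\|\lambda\|_1\le R^2C^2$. The first bound places $x^+$ in the interior of the box, so $\nu=0$. The second gives

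$$|\min\{\lambda_e,-h_e(x^+)\}|=\lambda_e/\rho\le\delta/4 .$$

By (5), $(x^+,\lambda)$ is a $\delta$-KKT point. □

### 4.2 Hardness for Type III

An instance of *Pure-Circuit* consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes according to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [8]. By inserting trees of PURIFY gates, we may assume that each node is an input of at most one gate.

By a *network* we mean a directed graph without loops in which every node $j$ has one or two predecessors, at most two successors, and a level $\ell_j\in\{8,12\}$.

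**Lemma 4.2** *For each of the following two systems, it is PPAD-hard to find a vector $u$ that satisfies it at all nodes $j$ of a given network:*

$$\Big|u_j-\max\Big\{0,\ \ell_j-4\min_{i\to j}u_i\Big\}\Big|\le0.1, \tag{8}$$

$$\Big|u_j-\max\Big\{0,\ \ell_j-4\sum_{i\to j}u_i\Big\}\Big|\le0.1. \tag{9}$$

**Proof.** Call a node *low* if its value is at most $1$, and *high* if it is at least $3$. All other nodes will be read as $\bot$. In both systems, a node with a single predecessor $i$ behaves as follows.

- At level $8$, it is high if $u_i\le1$ and low if $u_i\ge2$.
- At level $12$, it is high if $u_i\le2$ and low if $u_i\ge3$.

Replace a PURIFY gate with input $i$ and outputs $j,j'$ by paths $i\to k\to j$ and $i\to k'\to j'$. Give $k'$ level $12$, and give $k,j,j'$ level $8$. If $i$ is low, both outputs are low. If $i$ is high, both are high. Moreover, $j$ is high if $u_i\ge2$, and $j'$ is low if $u_i\le2$.

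For a NOR gate, join both inputs to the output and give the output level $12$. Under (8), the output is high if some input is low, and low if both are high. So we read low as $1$ and high as $0$.

Under (9), the output is high if both inputs are low. It is low if some input is high, because all values are at least $-0.1$. So in this case we read high as $1$ and low as $0$. □

**Theorem 4.3** *Let $\Gamma$ be of type III and let $\varepsilon>0$. There are constants $\delta>0$ and $R$ such that computing a $\delta$-KKT point is PPAD-hard for problems in $\mathcal Q(\Gamma,\varepsilon)$ with $F(x)=x$ and data bounded by $R$.*

**Proof.** Since $\Gamma$ is of type III, some pattern has two entries of the same sign. Let $\theta>0$ be their ratio. Take the chain of Lemma 3.4 with $G=4/\theta$ and $\eta=10^{-3}/\theta$. Then $\gamma:=|\theta\alpha_N|$ satisfies $M\gamma\le10^{-3}$.

Below, the constants in $O(\delta)$ depend only on $\Gamma$ and on the coefficients of this chain. They do not depend on $B$ or on the network. We first fix a small rational $\delta$, and then $B$.

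*Construction.* Given a network, introduce a copy $y_{j,0},\dots,y_{j,N}$ of the chain for every node $j$. Replace each equation (6) by two inequalities which say that it holds up to $\delta$. For every arc $i\to j$, add the constraint

$$y_{j,0}+\theta y_{i,N}\ge\ell_j, \tag{10}$$

filling unused positions of the pattern with zero variables. The resulting matrix is built from $\Gamma$, and (4) holds.

To check (S) at a given $x$, set all $y_{j,0}$ equal to a constant $Y$ and solve (6) exactly. Each $y_{j,k}-\alpha_kY$ is bounded independently of $x$ and $Y$. Since $\gamma<1$, all constraints hold with margin $\delta$ for large $Y$. Thus (S) holds with constants that do not depend on the network.

*Elimination of the chains.* Let $(x,\lambda)$ be a $\delta$-KKT point. Put $u_j:=x_{j,0}$, and let $\lambda_{ij}$ be the multiplier of (10). By (5), each constraint is violated by at most $2\delta$, and each multiplier is at least $-2\delta$. A constraint whose multiplier exceeds $2\delta$ is active up to $2\delta$.

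In particular, (6) holds at $y=x$ up to $3\delta$. Writing each value $\chi(t)$ as $\vartheta t$, we obtain vectors $\vartheta^j\in[0,1]^N$ with

$$x_{j,k}=\beta_k(\vartheta^j)\,u_j+O(\delta). \tag{11}$$

Now multiply component $(j,k)$ of $x+E^T\lambda$ by $\alpha_k$ and sum over $k$. The multipliers of the chain cancel, since $\alpha$ lies in the kernel of its matrix. With $m_j:=\alpha^T\beta(\vartheta^j)\in[1,M]$, this gives

$$m_ju_j=\sum_{i\to j}\lambda_{ij}+\theta\alpha_N\sum_{j\to k}\lambda_{jk}+O(\delta).$$

Let $\Lambda$ be the maximum of $2\delta$ and all arc multipliers. Then

$$\Big|m_ju_j-\sum_{i\to j}\lambda_{ij}\Big|\le2\gamma\Lambda+O(\delta),\qquad u_j\ge-2\gamma\Lambda-O(\delta). \tag{12}$$

*An a priori bound.* Suppose $\Lambda=\lambda_{ij}>2\delta$. Then (10) is nearly active on this arc. By (7), $0\le\theta\beta_N(\vartheta^i)\le4$, so (11) and (12) give

$$u_j\le12+8\gamma\Lambda+O(\delta).$$

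Inserting this into (12), we find

$$\Lambda\le m_ju_j+2\gamma\Lambda+O(\delta)\le12M+10M\gamma\Lambda+O(\delta).$$

For small $\delta$ we conclude that $\Lambda\le13M$ in all cases, and hence $2\gamma\Lambda\le0.026$.

By (11) and (12), $\|x\|_\infty$ is now bounded by a constant independent of $B$ and of the network. Choose $B$ larger than this constant. Then $\vartheta^j=\mathbf 1$ for all $j$.

*Decoding.* We now have $\theta x_{i,N}=4u_i+O(\delta)$. Hence (10) and (12) give

$$u_j\ge\max\Big\{-0.026,\ \ell_j-4\min_{i\to j}u_i\Big\}-O(\delta).$$

If some arc $i\to j$ has $\lambda_{ij}>2\delta$, then $u_j\le\ell_j-4u_i+O(\delta)$. Otherwise (12) gives $u_j\le0.026+O(\delta)$. For small $\delta$, the vector $u$ therefore satisfies (8). Lemma 4.2 completes the proof. □

The truncation in $\chi$ served only to secure (S). With $\chi(t)=t$, the same a priori bound holds, so the $\delta$-KKT points are unchanged. The hardness therefore also holds for solvable QVIs with affine right-hand sides.

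### 4.3 The Role of the Remaining Assumptions

We finally show that the positive results for type I need both locality and a structural assumption on $F$.

**Theorem 4.4** *Let $\Gamma=\{(1,-1)\}$ and $0<\varepsilon<1$. There is a constant $\delta>0$ such that computing a $\delta$-KKT point is PPAD-hard for QVIs with $E$ built from $\Gamma$, bounded data and fixed constants in (S), in each of the following cases.*

*(a) $F(x)=x$, and (4) holds except that the right-hand side of a simple bound may depend on one other variable, with Lipschitz constant $\varepsilon$.*

*(b) $c$ is local with speed $\varepsilon$, and $F(x)=Ax-q$ with $\|A-I\|\le\varepsilon$.*

**Proof.** We may assume that $\varepsilon$ is rational.

(a) Start a chain with $y_1=-\varepsilon\chi(x_0)$, and continue with boosters of total factor $4/\varepsilon$. Then $\alpha=(1,0,\dots,0)$. With $\theta=-1$ we have

$$0\le\theta\beta_N(\vartheta)\le\theta\beta_N(\mathbf 1)=4 .$$

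The proof of Theorem 4.3 now applies with $M=1$ and $\gamma=0$.

(b) For each node $j$ of a network, take a copy of the chain

$$y_k-y_{k-1}=\varepsilon\chi(x_{k-1}),\qquad k=1,\dots,N,$$

relaxed by $\delta$ as before, and add the bound $y_{j,N}\ge0$. Setting $y_{j,N}=1$ and solving backwards verifies (S). Put

$$\bar m:=\sum_{k=0}^N(1+\varepsilon)^{-k}\le1+\frac1\varepsilon,\qquad F_{j,k}(x):=x_{j,k}+\frac{\bar m}{N+1}\Big(4\sum_{i\to j}x_{i,N}-\ell_j\Big).$$

The matrix $A-I$ has at most two nonzero entries per row and at most $2(N+1)$ per column. Each of them equals $4\bar m/(N+1)$. Hence $\|A-I\|\le8\bar m/\sqrt{N+1}$, and we fix $N$ so that this is at most $\varepsilon$.

Let $(x,\lambda)$ be a $\delta$-KKT point. Put $u_j:=x_{j,N}$, and let $\lambda_j$ be the multiplier of its bound. As in (11),

$$\sum_kx_{j,k}=m_ju_j+O(\delta),\qquad m_j:=\sum_k\frac{\beta_k(\vartheta^j)}{\beta_N(\vartheta^j)}\in[\bar m,N+1].$$

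Summing the stationarity conditions of copy $j$ cancels the multipliers of the chain. We obtain

$$\lambda_j=m_ju_j-\bar m\Big(\ell_j-4\sum_{i\to j}u_i\Big)+O(\delta).$$

Together with $|\min\{\lambda_j,u_j\}|\le2\delta$, this yields

$$u_j=\frac{\bar m}{m_j}\max\Big\{0,\ \ell_j-4\sum_{i\to j}u_i\Big\}+O(\delta).$$

Thus $-2\delta\le u_j\le12+O(\delta)$, and $\|x\|_\infty$ is bounded independently of $B$ and of the network. For large $B$ we get $\vartheta^j=\mathbf 1$ and $m_j=\bar m$. For small $\delta$, the vector $u$ then satisfies (9), and Lemma 4.2 applies. □

## 5 Final Remarks

For local right-hand sides and separable strongly monotone operators satisfying (S), a size-independent speed limit for uniqueness is either one or zero, and the constraint patterns decide which. Type I gives a class of QVIs, including graph models of sandpiles and superconductors, on which the method of [11] converges without any condition like (3). Theorem 4.4(b) shows that positive definiteness of $JF$, even with $JF$ close to the identity, does not make this class tractable. For type III, no algorithm is polynomial unless every problem in PPAD can be solved in polynomial time.

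The classification is a worst-case statement over all ways of placing the patterns. A particular matrix of type III, such as one coming from a regular mesh, may behave better. We have not treated constraints that are nonlinear in $y$, such as Euclidean gradient bounds on finite elements, and we give no bound on the number of Newton iterations. We also leave open whether types I and II admit algorithms that are polynomial in $\log(1/\delta)$.

## References

[1] A. Alphonse, C. Christof, M. Hintermüller, and I.P.A. Papadopoulos: *A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities.* arXiv:2409.19637, 2024.

[2] I. Anagnostides, I. Panageas, and J. Yan: *On the role of geometry in solving variational inequalities.* arXiv:2611.04151, 2026.

[3] M. Banaji, P. Donnell, and S. Baigent: *P matrix properties, injectivity, and stability in chemical reaction systems.* SIAM Journal on Applied Mathematics 67, 2007, pp. 1523–1547.

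[4] J.W. Barrett and L. Prigozhin: *A quasi-variational inequality problem in superconductivity.* Mathematical Models and Methods in Applied Sciences 20, 2010, pp. 679–706.

[5] J.W. Barrett and L. Prigozhin: *A quasi-variational inequality problem arising in the modeling of growing sandpiles.* ESAIM: Mathematical Modelling and Numerical Analysis 47, 2013, pp. 1133–1165.

[6] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina: *On the role of constraints in the complexity of min-max optimization.* Preprint, 2024.

[7] D. Chan and J.-S. Pang: *The generalized quasi-variational inequality problem.* Mathematics of Operations Research 7, 1982, pp. 211–222.

[8] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos: *Pure-Circuit: Tight inapproximability for PPAD.* Journal of the ACM 71, 2024.

[9] T. De Luca, F. Facchinei, and C. Kanzow: *A semismooth equation approach to the solution of nonlinear complementarity problems.* Mathematical Programming 75, 1996, pp. 407–439.

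[10] A. Dreves and S. Sagratella: *Nonsingularity and stationarity results for quasi-variational inequalities.* Journal of Optimization Theory and Applications 185, 2020, pp. 711–743.

[11] F. Facchinei, C. Kanzow, S. Karl, and S. Sagratella: *The semismooth Newton method for the solution of quasi-variational inequalities.* Preprint 319, Institute of Mathematics, University of Würzburg, 2013.

[12] F. Facchinei, C. Kanzow, and S. Sagratella: *Solving quasi-variational inequalities via their KKT conditions.* Mathematical Programming 144, 2014, pp. 369–412.

[13] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[14] A. Galichon, L. Samuelson, and L. Vernet: *Monotone comparative statics for equilibrium problems.* Preprint, 2022.

[15] B.M. Kapron and K. Samieefar: *The computational complexity of variational inequalities and applications in game theory.* Preprint, 2024.

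[16] Y. Nesterov and L. Scrimali: *Solving strongly monotone variational and quasi-variational inequalities.* Discrete and Continuous Dynamical Systems 31, 2011, pp. 1383–1396.

[17] W.C. Rheinboldt: *On M-functions and their application to nonlinear Gauss-Seidel iterations and to network flows.* Journal of Mathematical Analysis and Applications 32, 1970, pp. 274–307.

[18] J.F. Rodrigues and L. Santos: *Variational and quasi-variational inequalities with gradient type constraints.* arXiv:1809.02059, 2018.

[19] T.J. Schaefer: *The complexity of satisfiability problems.* Proceedings of the 10th ACM Symposium on Theory of Computing, 1978, pp. 216–226.

[20] A. Tarski: *A lattice-theoretical fixpoint theorem and its applications.* Pacific Journal of Mathematics 5, 1955, pp. 285–309.

[21] P. Tseng: *Growth behavior of a class of merit functions for the nonlinear complementarity problem.* Journal of Optimization Theory and Applications 89, 1996, pp. 17–37.

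[22] G. Wachsmuth: *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control.* Calculus of Variations and Partial Differential Equations 59, 2020.
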